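# A Sharp Threshold for the Number of Slopes in Local Linear Relative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf g_\lambda(z)=\mathbb E[Y^{-\lambda}\mid X=z]$. The relative regression $R=\mathbf g_1/\mathbf g_2$ can be estimated by fitting an intercept and $J$ slopes to the $N$ curves in a window. We ask how large $J$ may be. Risks are conditional on the curves, and we assume $\mathbf g_2\ge\alpha$ and $\kappa\,\mathbf g_4\le\alpha\,\mathbf g_2$, with no smoothness of $\mathbf g_2$. For Gaussian curves, at the mean curve, and for $R$ affine in the fitted directions, the minimax quadratic error has a sharp threshold at $J=\kappa N$. If $\lim J/N<\kappa$, an explicit estimator has error $O(1/N)$. If $\kappa<\lim J/N<1$, every estimator has worst-case error at least $N^{\gamma-1}$ for some $\gamma>0$, although the mean regression is still estimable at rate $1/N$. Above the threshold, every other design suffers the same loss at some point near its centroid. On centred designs, the usual relative-error fit attains the rate $1/N$ only if $J=O(\sqrt N)$.

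*AMS Subject Classification:* 62G08, 62C20, 62R10.

*Key words and phrases:* Functional data, local linear estimator, relative error, quadratic error, effective sample size.

## 1. Introduction and Motivations

For a positive response, the predictor with the smallest mean squared relative error is $R=\mathbf g_1/\mathbf g_2$ (Park and Stefanski [15]). Jones et al. [12] studied its kernel and local linear estimators, and Demongeot et al. [9] treated functional covariates. Bouanani, Rachdi and Rahmani [5] combined the relative loss with the one-slope functional fit of Barrientos-Marin et al. [3] and examined the quadratic error.

A curve varies in infinitely many directions, so it is natural to fit many slopes. Baíllo and Grané [2] and Ferraty and Nagy [11] do so for the mean regression. There the least squares weights do not involve the responses, and the fit is conditionally unbiased for affine functions on every nonsingular design. This is the design adaptation that motivates [5]. The relative loss weights each observation by $Y_i^{-2}$, so that argument no longer applies. How many slopes can relative regression then afford?

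The answer is governed by $N\mathbf g_2^2/\mathbf g_4$, which is Kish's effective sample size [13] for these weights. Over a class in which $\mathbf g_2^2/\mathbf g_4$ can be as small as $\kappa$, the threshold is $\kappa N$. It is attained by Gaussian curves. No design does better uniformly over the points near its centroid.

The closest earlier results concern linear models with missing responses. Least squares is root-$N$ consistent when the complete cases outnumber the covariates by a constant factor (Yadlowsky [19]). Beyond that point, Celentano and Wainwright [8] construct a consistent estimator and give numerical evidence of root-$N$ consistency. They assume a Gaussian design whose covariance is known or estimable, and a generalized linear model for the response probabilities. Our main technical result shows that, conditionally on the design and without such a model, the root-$N$ rate is lost by a power of $N$.

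Several ideas are borrowed. Biases of order $J/N$ are familiar from two-step estimation [7] and from random matrix inversion [10]. Replacing weights by rejection sampling is classical; see Zadrozny et al. [20]. Multi-affine extensions and their orthogonal expansions are standard [14]. Mixtures that perturb a weight and a regression function together appear in Robins et al. [16]. Our mixture is built by extrapolating, in a correlation parameter, from perturbations that the data cannot see.

Section 2 defines the estimator. Section 3 states the results and deduces them from three lemmas, which are proved in the Appendix.

## 2. The Estimator

Let $(X_i,Y_i)$ be i.i.d. in $\mathfrak F\times(0,\infty)$, where $(\mathfrak F,d)$ is a semi-metric space. Fix $x\in\mathfrak F$, a bandwidth $h$ and a map $\beta:\mathfrak F^2\to\mathbb R^J$ with $\beta(x,x)=0$. Label the curves with $d(x,X_i)\le h$ as $1,\dots,N$, and put
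$$K_i=K(d(x,X_i)/h),\quad \beta_i=\beta(X_i,x),\quad \psi_i=(1,\beta_i^\top)^\top,\quad \mathbf e=(1,0,\dots,0)^\top .$$
The estimator of [5], with $J$ slopes in place of one, is
$$\widehat R(x)=\mathbf e^\top\Big(\sum_iK_iY_i^{-2}\psi_i\psi_i^\top\Big)^{-1}\sum_iK_iY_i^{-1}\psi_i .$$

We use a different estimator. For $S\subset[N]=\{1,\dots,N\}$, let
$$\Gamma_S=\sum_{i\in S}K_i\psi_i\psi_i^\top,\quad \Gamma=\Gamma_{[N]},\quad A_S=\Gamma_S+\Gamma/N,\quad \lambda_i(S)=\mathbf 1_{i\in S}K_i\,\mathbf e^\top A_S^{-1}\psi_i .$$
Thus $\sum_i\lambda_i(S)Y_i$ is a slightly regularized least squares fit on $S$. The multi-affine extension of a set function $F$ to $q\in\mathbb R^N$ is
$$F[q]=\sum_SF(S)\prod_{i\in S}q_i\prod_{i\notin S}(1-q_i).$$
With $\alpha,\kappa$ as in (H2) below and $0<\pi<\kappa$, define
$$\widetilde R(x)=\sum_iY_i\,\lambda_i[q],\qquad q_i=\frac{\pi}{\alpha}Y_i^{-2}.\tag{1}$$
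When all $q_i\le1$, this keeps observation $i$ with probability $q_i$, fits by least squares, and averages over the draws. Formula (1) is used unchanged when some $q_i$ exceed 1.

### 2.1. Assumptions and notations

**(H1)** $0<K_0\le K\le1$ on $[0,1]$, and $\Gamma$ is invertible.

**(H2)** For some $\alpha>0$ and $\kappa\in(0,1)$, and all $i\le N$,
$$\mathbf g_2(X_i)\ge\alpha,\qquad \kappa\,\mathbf g_4(X_i)\le\alpha\,\mathbf g_2(X_i).$$

**(H3)** For some $b\in\mathbb R^J$ and all $i\le N$, $\;|R(X_i)-R(x)-b^\top\beta_i|\le\omega$.

We write $\mathrm{MSE}(T)=\mathbb E[(T-R(x))^2\mid X_1,\dots,X_N]$. The *design* is $\mathcal D=(\beta_i,K_i)_{i\le N}$. A *translate* of it is a design $(\beta_i-\beta_0,K_i)_{i\le N}$. For linear $\beta$, translating keeps the curves and their weights and moves the point where $R$ is estimated.

The minimax risk is
$$\mathcal M(\mathcal D)=\inf_T\ \sup\ \mathbb E\,(T(Y_1,\dots,Y_N)-a)^2 .$$
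The supremum runs over $(a,b)$ and over independent responses whose laws satisfy (H2) and $\mathbb EY_i^{-1}/\mathbb EY_i^{-2}=a+b^\top\beta_i$.

The notation $S\sim\mathcal B(\pi)$ means that $S$ contains each index independently with probability $\pi$. Set
$$v=\mathbf e^\top\Gamma^{-1}\mathbf e,\qquad v_\pi=\mathbb E\,\mathbf e^\top A_S^{-1}\mathbf e,\quad S\sim\mathcal B(\pi).$$
Since $A_S\preceq2\Gamma$, we have $v\le2v_\pi$. The matrix $\Xi_S$ is the coordinate projection onto $S$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $c,C$ never depend on $N$, $J$, $h$ or the design.

### 2.2. Comments on the assumptions

The benchmark is $v$. For an affine mean regression with variances at most $\sigma^2$, least squares has risk at most $\sigma^2v$ on every design.

Assumption (H2) needs four inverse moments, whereas [5] assumes all of them. It implies $\mathbf g_2^2/\mathbf g_4\ge\kappa$. Conversely, if $\mathbf g_2$ and $\mathbf g_4$ are continuous at $x$, then (H2) holds in small windows for any $\kappa<\mathbf g_2(x)^2/\mathbf g_4(x)$ and a suitable $\alpha$. For lognormal noise with log-variance $\sigma^2$, this ratio is $\exp(-4\sigma^2)$.

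In (H3), $\omega$ collects the curvature of $R$ and the part of its derivative that the slopes miss. Only $R$ is assumed regular. The weight $\mathbf g_2$ plays the role of a design density and is left unrestricted within (H2).

## 3. Main Results

By the *Gaussian model* we mean the following. The curve $X$ is Gaussian in a separable Banach space, $d$ comes from a continuous semi-norm, and (H1) holds. Further, $\beta(z,x)=\Lambda(z-x)$, where $\Lambda$ is continuous and linear and $\Lambda X$ is nondegenerate in $\mathbb R^J$. We condition on $N$ and let $N\to\infty$, with $h$ and $\Lambda$ varying arbitrarily.

**Theorem 1.** *In the Gaussian model, let $J/N\to\tau\in[0,1)$. The following hold with probability tending to one over the curves.*

*(i) If $\tau<\pi<\kappa$ and $x-\mathbb EX$ is in the Cameron–Martin space, then for all conditional laws satisfying (H2) and (H3),*
$$\mathrm{MSE}(\widetilde R(x))\le C\,(\omega^2+1/N).$$

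*(ii) If $\tau>\kappa$ and $x=\mathbb EX$, then $v\le C/N$ but*
$$\mathcal M(\mathcal D)\ge N^{\gamma-1},$$
*where $\gamma>0$ depends only on $\alpha,\kappa,\tau$.*

For a general design, what matters is how well it survives random deletion of observations.

**Theorem 2.** *Assume (H1).*

*(i) If $0<\pi<\kappa$, then under (H2) and (H3),*
$$\mathrm{MSE}(\widetilde R(x))\le C\,(1+N\omega^2)\,v_\pi ,$$
*where $C$ depends only on $\alpha,\kappa,\pi$.*

*(ii) If $\kappa<\pi<1$, there are $\gamma>0$ and $N_0$, depending only on $\alpha,\kappa,\pi$, with the following property. If $N\ge N_0$ and*
$$\mathbb E\dim\ker\Gamma_S\ge N^{1-\gamma},\qquad S\sim\mathcal B(\pi),\tag{2}$$
*then some translate of the design has $v\le2/(K_0N)$ and $\mathcal M\ge N^{\gamma-1}$.*

Since $\dim\ker\Gamma_S\ge J+1-|S|$, part (ii) applies for large $N$ to every design with $J\ge\tau N$ and $\tau>\kappa$. The translation cannot be omitted: if half of the $\beta_i$ vanish, then $\mathcal M=O(1/N)$ whatever $J$ is.

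When the leverages are small, we also obtain the leading terms. Put
$$\ell=\max_iK_i\psi_i^\top\Gamma^{-1}\psi_i,\qquad L_i=K_i\,\mathbf e^\top\Big(\sum_jK_j\mathbf g_2(X_j)\psi_j\psi_j^\top\Big)^{-1}\psi_i .$$

**Theorem 3.** *Assume (H1)–(H3), $0<\pi<\kappa$, $N\ge2$ and $\ell\le\pi/(24\log N)$. Then*
$$\mathrm{MSE}(\widetilde R(x))=B^2+\sum_iL_i^2\,(\mathbf g_2-2R\mathbf g_3+R^2\mathbf g_4)(X_i)+O\big(\sqrt\ell\,(1+N\omega^2)v\big),$$
*where $B=\sum_iL_i\mathbf g_2(X_i)(R(X_i)-R(x))$. The right side is $O((1+N\omega^2)v)$.*

The order $1/\log N$ cannot be enlarged. Take $K\equiv1$ and $N/k$ affinely independent values of $\beta_i$, each repeated $k$ times, with $J+1=N/k$. Then $\ell=1/k$. For $\pi>\kappa$, the left side of (2) is $(N/k)(1-\pi)^k$, so Theorem 2(ii) applies when $k\le c\log N$.

The estimator $\widehat R$ breaks down much earlier.

**Proposition 1.** *Assume (H1) and $\sum_iK_i\beta_i=0$, so that $v\le1/(K_0N)$. There is a response law, independent of $X$ and satisfying (H2), for which $\widehat R(x)$ has conditional bias at least $c(J+1)/N$.*

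**Remark 1.** The threshold is sharp for the class (H2); we do not claim that it is sharp near every individual law. We neither identify the exact exponent above the threshold nor treat $\tau=\kappa$. The estimator (1) depends on $\alpha$ and $\pi$. It can be evaluated by simulation when all $q_i\le1$, and we claim no efficient algorithm otherwise.

### 3.1. Proof of Theorem 2

Write $R_i=R(X_i)$ and $p_i=\mathbb Eq_i$. The proof rests on two lemmas.

**Lemma 1.** *Assume (H2) and $0<\pi<\kappa$. Then $\pi\le p_i\le\pi/\kappa$. Let $S$ contain each $i$ independently with probability $p_i$. For every set function $F$,*
$$\mathbb E\,F[q]^2\le\mathbb E\,F(S)^2 .$$
*If $F_i(S)=0$ whenever $i\notin S$, then*
$$\mathbb E\Big(\sum_i(Y_i-R_i)F_i[q]\Big)^2\le\frac{2}{\alpha(1-\pi/\kappa)}\sum_i\mathbb E\,F_i(S)^2 .$$

**Lemma 2.** *Let $\kappa<\pi<1$. There are $\gamma\in(0,1/16]$ and $\epsilon_N\to0$, depending only on $\alpha,\kappa,\pi$, with the following property. Let $P(S)$, $S\subset[N]$, be $N\times N$ matrices such that*
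$$\|P(S)\|\le N^{7\gamma},\qquad \operatorname{rank}\big(P(S\cup\{i\})-P(S)\big)\le1,\qquad \mathbb E\|\Xi_SP(S)\|_F^2\le N^{1-5\gamma}.\tag{3}$$
*The first two conditions are required for all $S$ and $i$, and expectations are under $\mathcal B(\pi)$.*

*For each $w\in\{-1,1\}^N$, let $\mathcal D_w$ be a design and $D_w$ a diagonal matrix of signs. Suppose that, for every $S$, the vector $D_wP(S)w$ lists the values on $\mathcal D_w$ of an affine function with intercept $a(S,w)$. Suppose also that either*

*(a) $a(S,w)\equiv1$, or*

*(b) $a(S,w)=w^\top P(S)w/N$ and $\mathbb E\operatorname{tr}P(S)\ge N^{1-\gamma}/2$.*

*Then $\mathcal M(\mathcal D_w)\ge N^{\gamma-1}$ for all but a fraction $\epsilon_N$ of the vectors $w$.*

*Proof of (i).* By (H3), $R_i=\psi_i^\top\theta+r_i$ with $\mathbf e^\top\theta=R(x)$ and $|r_i|\le\omega$. Since $\mathbf g_1^2\le\mathbf g_2$, we have $R_i\le\alpha^{-1/2}$, and so $\theta^\top\Gamma\theta\le N(\alpha^{-1/2}+\omega)^2$. Decompose
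$$\widetilde R(x)-R(x)=\sum_i(Y_i-R_i)\lambda_i[q]+F[q],\qquad F(S)=\sum_i\lambda_i(S)r_i-\frac1N\mathbf e^\top A_S^{-1}\Gamma\theta .\tag{4}$$
Let $V_S=\mathbf e^\top A_S^{-1}\mathbf e$. The inequalities $\Gamma_S\preceq A_S$ and $\Gamma/N\preceq A_S$ give
$$\sum_i\lambda_i(S)^2\le V_S,\qquad \Big(\frac1N\mathbf e^\top A_S^{-1}\Gamma\theta\Big)^2\le V_S\,\frac{\theta^\top\Gamma\theta}{N}.$$
Lemma 1 therefore bounds the MSE by $C(1+N\omega^2)\mathbb EV_S$. Finally, $V_S$ decreases in $S$ and $p_i\ge\pi$, so $\mathbb EV_S\le v_\pi$.

*Proof of (ii).* Let $\bar\beta$ be the unweighted mean of the $\beta_i$. Let $P(S)$ be the orthogonal projection onto the vectors of the form $(b^\top(\beta_i-\bar\beta))_{i\le N}$ that vanish on $S$. Then (3) holds with $\Xi_SP(S)=0$, and $\operatorname{tr}P(S)\ge\dim\ker\Gamma_S-1$.

Take $D_w=I$, and let $\mathcal D_w$ be the translate by
$$\beta_0=\bar\beta+\frac1N\sum_iw_i(\beta_i-\bar\beta).$$
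If $u_i=b^\top(\beta_i-\bar\beta)$, then the value of this affine function at $\beta_0$ is $w^\top u/N$. Hence case (b) of Lemma 2 applies.

The weights $l_i=(1+w_i-\bar w)/N$ reproduce the value at $\beta_0$ of every affine function, and $\sum_il_i^2\le2/N$. Since $v$ is the minimum of $\sum_il_i^2/K_i$ over such weights, $v\le2/(K_0N)$. ∎

### 3.2. Proof of Theorem 1

The curves in the window are i.i.d. from a Gaussian measure restricted to a convex set. Hence the $\beta_i$ have a log-concave law [4]. We use the following case of the Carbery–Wright inequality [6]: for a nonnegative, nonzero polynomial $f$ of degree at most two under a log-concave law,
$$\mathbb P(f\le t\,\mathbb Ef)\le C\sqrt t .\tag{5}$$

**Lemma 3.** *In the Gaussian model, let $J/N\to\tau<\pi<1$, and let $x-\mathbb EX$ be in the Cameron–Martin space. Put $\Sigma=\mathbb E\psi_1\psi_1^\top$. With probability tending to one, $\sum_i\psi_i\psi_i^\top\preceq CN\Sigma$ and $v_\pi\le C/N$.*

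Part (i) follows from Lemma 3 and Theorem 2(i). Lemma 3 also gives $v\le C/N$ for every $\tau<1$.

For the lower bound in (ii), fix $\pi\in(\kappa,\tau)$ and take $\gamma$ from Lemma 2. The $\beta_i$ are symmetric because $x=\mathbb EX$. We may assume that they are isotropic, since invertible linear maps do not change $\mathcal M$. Put $G=(\beta_i^\top\beta_j/N)_{i,j}$, $\mu=N^{-12\gamma}$ and
$$P(S)=(I+G\Xi_S/\mu)^{-1}=I-G\Xi_S(\mu I+\Xi_SG\Xi_S)^{-1}.$$
The first expression gives the rank condition in (3). The second gives $\|P(S)\|\le1+\|G\|^{1/2}/(2\sqrt\mu)$. By Lemma 3, this is at most $N^{7\gamma}$ with probability tending to one.

Next, $\Xi_SP(S)=\mu\,\Xi_S(\mu I+\Xi_SG\Xi_S)^{-1}$. Let $\delta_i$ be the distance from $\beta_i$ to the span of the other $\beta_j$, $j\in S$. The Schur complement formula gives
$$\|\Xi_SP(S)\|_F^2\le\operatorname{tr}\,\mu(\mu I+G_{SS})^{-1}\le\sum_{i\in S}\frac{\mu}{\mu+\delta_i^2/N}.$$
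Except with probability $\exp(-cN)$, we have $J-|S|\ge cN$. Given such an $S$ and the other vectors, $\delta_i^2$ is a quadratic form in $\beta_i$ with mean at least $cN$. By (5), each summand then has mean at most
$$\int_0^1\mathbb P(\delta_i^2\le N\mu/y)\,dy\le C\sqrt\mu=CN^{-6\gamma}.$$
By Markov's inequality, the last condition of (3) holds with probability tending to one over the curves.

Take $\mathcal D_w=(w_i\beta_i,K_i)_{i\le N}$ and $D_w=\operatorname{diag}(w)$. The second expression for $P(S)$ shows that $D_wP(S)w=(1+b^\top w_i\beta_i)_{i\le N}$ for some $b$. Case (a) of Lemma 2 therefore applies. For each $w$, the vectors $(w_i\beta_i)$ have the same joint law as $(\beta_i)$, and $\mathcal M$ does not involve the $K_i$. Averaging over $w$ completes the proof. ∎

### 3.3. Proof of Theorem 3

Change coordinates so that $\Gamma=I$, and transform $\mathbf e$ accordingly, so that $|\mathbf e|^2=v$. Note that $\ell\ge1/N$. Let $S$ be as in Lemma 1, with indicators $\xi_i$, and let $\bar A=\mathbb E\Gamma_S\succeq\pi I$.

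The matrix Chernoff bound [18] gives
$$\mathbb P(\Gamma_S\not\succeq\pi I/2)\le N\exp(-\pi/(8\ell))\le N^{-2}.$$
On the exceptional event we still have $\|A_S^{-1}\|\le N$. In particular, $\mathbb E|A_S^{-1}\mathbf e|^2\le Cv$.

Put $\lambda_i^*=K_i\mathbf e^\top\bar A^{-1}\psi_i=(\alpha/\pi)L_i$ and $F_i(S)=\lambda_i(S)-\xi_i\lambda_i^*$. Then $\sum_i\lambda_i^{*2}\le v/\pi^2$. With $y=(\bar A-A_S)\bar A^{-1}\mathbf e$, we have
$$\sum_iF_i(S)^2\le y^\top A_S^{-1}y,\qquad |y|^2\le4v/\pi^2,\qquad \mathbb E|y|^2\le(\ell+N^{-2})v/\pi^2 .$$
Hence $\mathbb E\sum_iF_i(S)^2\le C\ell v$.

Since $\sum_ip_i\lambda_i^*\psi_i=\mathbf e$, we have $B=\sum_ip_i\lambda_i^*r_i$. The function $F$ in (4) thus satisfies
$$F(S)-B=\sum_iF_i(S)r_i+\sum_i(\xi_i-p_i)\lambda_i^*r_i-\frac1N\mathbf e^\top A_S^{-1}\theta .$$
Each of the three terms has second moment at most $C\ell(1+N\omega^2)v$. By (4) and Lemma 1, the same bound holds for
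$$\widetilde R(x)-R(x)-B-\sum_iL_i(Y_i^{-1}-R_iY_i^{-2}).$$
The second moment of $B+\sum_iL_i(Y_i^{-1}-R_iY_i^{-2})$ is the sum of the two leading terms in the theorem, and it is at most $C(1+N\omega^2)v$. The Cauchy–Schwarz inequality finishes the proof. ∎

## 4. Appendix

### 4.1. Proof of Lemma 1

Let $\rho=\pi/\kappa<1$. By (H2), $p_i\ge\pi$ and $\mathbb Eq_i^2\le\rho p_i$. Hence $p_i\le\rho$ and
$$\operatorname{Var}q_i\le\rho p_i-p_i^2\le\rho\,p_i(1-p_i).$$
Write $F(S)=\sum_U\hat F(U)\prod_{j\in U}(\xi_j-p_j)$, where $\xi_j=\mathbf 1_{j\in S}$. Then $F[q]$ is the same polynomial evaluated at $q$. In both cases the products are orthogonal, which proves the first inequality.

For the second, write $F_i=\xi_iH_i$ with $H_i$ free of $\xi_i$. Then $(Y_i-R_i)F_i[q]=\varepsilon_iH_i[q]$, where $\varepsilon_i=q_i(Y_i-R_i)$. By the definition of $R$, $\mathbb E\varepsilon_i=0$. Moreover,
$$\mathbb E\varepsilon_i^2\le\mathbb Eq_i^2Y_i^2+R_i^2\,\mathbb Eq_i^2\le2p_i/\alpha .$$
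The products $\varepsilon_i\prod_{j\in U}(q_j-p_j)$, with $i\notin U$, are orthogonal for different sets $U\cup\{i\}$. Exactly $|U|+1$ of them share the same set. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_i\varepsilon_iH_i[q]\Big)^2\le\frac2\alpha\sum_ip_i\sum_{U\not\ni i}(|U|+1)\rho^{|U|}\hat H_i(U)^2\prod_{j\in U}p_j(1-p_j).$$
Now use $(k+1)\rho^k\le1/(1-\rho)$ and $p_i\mathbb EH_i(S)^2=\mathbb EF_i(S)^2$. ∎

### 4.2. Proof of Lemma 2

Throughout, $N$ is large.

**Step 1: a submodel with missing responses.** Choose $\pi_0\in(\kappa,\pi)$ and $\eta,\epsilon\in(0,1)$ with $\pi_0(1-\eta)\ge\kappa(1+\epsilon)^2$. Let $\nu$ be uniform on $[y_0,(1+\epsilon)y_0]$, where $y_0=(\kappa/\alpha)^{1/2}$. Put $R_0=\nu(y^{-1})/\nu(y^{-2})$.

The functions $1,y^{-1},y^{-2}$ are linearly independent. So there is a bounded $\varphi$ with
$$\nu(\varphi)=\nu(y^{-2}\varphi)=0,\qquad \nu(y^{-1}\varphi)=\nu(y^{-2}).$$
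For $|s|\le s_0=1/(2\|\varphi\|_\infty)$ and $\pi_0(1-\eta)\le p\le1$, set
$$\mathsf P_{p,s}=p\,(1+s\varphi)\nu+(1-p)\,\delta_\infty .$$
This law satisfies (H2), and its relative regression is $R_0+s$.

The atom at infinity is harmless, because only finitely many pairs $(p,s)$ will be used. Move it to a large finite point $y_1$, and change $s$ by $O(1/y_1)$ so that the relative regression keeps its value. Then (H2) still holds. As $y_1\to\infty$, these laws converge in total variation after relabelling the atom. Estimators can be clipped to the range of the finitely many targets. Hence a lower bound for the limiting family is also a lower bound for $\mathcal M$.

**Step 2: random response probabilities.** Let the $\zeta_i$ be independent Bernoulli$(\pi)$ variables, and put
$$p_i=\pi_0(1-\eta+\eta\zeta_i/\pi)\in[\pi_0(1-\eta),1].$$
Given $\zeta$, let the $\xi_i$ be independent Bernoulli$(p_i)$ variables. They indicate which responses are finite, and marginally they are i.i.d. Bernoulli$(\pi_0)$. Let $\Xi=\operatorname{diag}(\xi)$.

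For $k=0,\dots,m$, build a set $S_k$ as follows. Its $i$th indicator equals $\zeta_i$ with probability $k/m$, and is a fresh Bernoulli$(\pi)$ variable otherwise. All these choices are independent, and each $S_k$ has law $\mathcal B(\pi)$.

Call $(\zeta_i,(\mathbf 1_{i\in S_k})_k)$ the $i$th *label*. The labels are independent, and they remain so given $\xi$. Bayes' formula gives
$$\mathbb P(i\in S_k\mid\xi)=\pi+\eta_k\chi_i,\qquad \eta_k=\frac{k\eta}{m},\qquad \chi_i=\frac{(1-\pi)(\xi_i-\pi_0)}{1-\pi_0}.\tag{6}$$
The $\chi_i$ are centred, with variance $\vartheta^2\pi(1-\pi)$, where
$$\vartheta^2=\frac{\pi_0(1-\pi)}{\pi(1-\pi_0)}<1 .$$

If $\eta_k$ could equal 1, the set $S_k$ would contain every finite response. By (3), a perturbation built from $P(S_k)$ would then be nearly invisible. That value is not available within (H2), so we extrapolate to it.

**Step 3: extrapolation.** Let $c_0,\dots,c_m$ be the Lagrange weights that give the value at 1 of a polynomial of degree $m$ from its values at $\eta_0,\dots,\eta_m$. Then
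$$\sum_k|c_k|\le\frac{(2m/\eta)^m}{m!}\le(6/\eta)^m,\qquad \sum_kc_k\eta_k^j=1\quad(0\le j\le m).$$
For $j>m$, the divided-difference form of the interpolation error gives
$$1-\sum_kc_k\eta_k^j=\prod_k(1-\eta_k)\sum_{i<j-m}h_i(\eta_0,\dots,\eta_m)\in[0,1].\tag{7}$$
Here the $h_i$ are the complete symmetric polynomials, whose total sum is $\prod_k(1-\eta_k)^{-1}$.

Take $m=\lceil10\gamma\log N/\log(1/\vartheta)\rceil$. Fix $\gamma\le1/16$ so small that $(6/\eta)^mN^{7\gamma}\le N^{1/8}$ for large $N$. Define
$$Q=\sum_kc_kP(S_k),\qquad \bar Q=\mathbb E[Q\mid\xi]=\sum_kc_kP[\pi\mathbf 1+\eta_k\chi].$$
By (3), $\|Q\|\le N^{1/8}$, and changing one label changes $Q$ by at most $2N^{1/8}$ in nuclear norm.

Expand $P(S)=\sum_U\hat P(U)\prod_{i\in U}(\mathbf 1_{i\in S}-\pi)$. Then
$$\bar Q-P[\pi\mathbf 1+\chi]=\sum_{|U|>m}\Big(\sum_kc_k\eta_k^{|U|}-1\Big)\hat P(U)\prod_{i\in U}\chi_i .$$
Orthogonality and (7) give
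$$\mathbb E\|\bar Q-P[\pi\mathbf 1+\chi]\|_F^2\le\vartheta^{2m}\,\mathbb E\|P(S)\|_F^2\le N^{1-6\gamma}.$$

The number $\pi+\chi_i$ lies in $[0,1]$, has mean $\pi$, and equals 1 when $\xi_i=1$. Therefore $P[\pi\mathbf 1+\chi]=\mathbb E[P(S)\mid\xi]$ for a set $S\sim\mathcal B(\pi)$ that contains $\{i:\xi_i=1\}$. Jensen's inequality and (3) now yield
$$\mathbb E\|\Xi\bar Q\|_F^2\le4N^{1-5\gamma}.\tag{8}$$

**Step 4: the alternative.** Let $w$ be uniform on $\{-1,1\}^N$ and independent of everything above. Put $t=N^{2\gamma-1/2}$ and $s=tD_wQw$, and give $Y_i$ the law $\mathsf P_{p_i,s_i}$. The relative regression is affine on $\mathcal D_w$, with intercept $R_0+\Delta'$, where
$$\Delta'=t\sum_kc_k\,a(S_k,w).$$
Let $\Delta=N^{\gamma-1/2}/4$, and define
$$\mathcal F=\{\|\Xi\bar Q\|_F^2\le N^{1-4\gamma}\},\qquad \mathcal G=\mathcal F\cap\{\|s\|_\infty\le s_0\}\cap\{\Delta'\ge\Delta\}.$$
The responses need only be defined when $\|s\|_\infty\le s_0$. We claim that $\mathbb P(\mathcal G)\to1$.

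For $\mathcal F$, this follows from (8). The rows of $tQ$ have norm at most $N^{-1/4}$, so Hoeffding's inequality controls $\|s\|_\infty$. In case (a), $\Delta'=t\ge\Delta$.

In case (b), $\Delta'=t\,w^\top Qw/N$, and $w^\top Qw$ has mean at least $N^{1-\gamma}/2$. Its variance is at most
$$2\,\mathbb E\|Q\|_F^2+\operatorname{Var}(\operatorname{tr}Q)\le CN^{5/4},$$
by the Efron–Stein inequality. Chebyshev's inequality proves the claim.

**Step 5: the second moment.** Let $\mathbb P_0=\mathsf P_{\pi_0,0}^{\otimes N}$. Under $\mathbb P_0$, the vector $\xi$ has the same law as under the alternative. Given $w$, the law of the data restricted to $\mathcal G$ therefore has $\mathbb P_0$-density
$$f_w=\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_{i:\,\xi_i=1}(1+s_i\varphi(Y_i))\,\Big|\,\xi\Big],$$
where the expectation is over the labels only.

Let $Q'$ be a copy of $Q$ that is conditionally independent of $Q$ given $\xi$. Put $M=Q^\top\Xi Q'$ and $\lambda=t^2\nu(\varphi^2)$. Integrating out the finite responses produces the factors $1+\nu(\varphi^2)s_is_i'$, which are positive on the restricted event. Hence
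$$\mathbb E_w\mathbb E_0f_w^2\le\mathbb E\big[\mathbf 1_{\mathcal F}\exp(\lambda\,w^\top Mw)\big].$$

We have $\|M\|\le N^{1/4}$ and $\|M\|_F^2\le N^{3/2}$. Since $\gamma\le1/16$, it follows that $\lambda\|M\|\to0$ and $\lambda^2N^{3/2}\le C$. The Hanson–Wright bound [17] states that, for $\lambda\|M\|\le c$,
$$\mathbb E_w\exp(\lambda w^\top Mw)\le\exp(\lambda\operatorname{tr}M+C\lambda^2\|M\|_F^2).$$

Given $\xi$, the trace of $M$ has mean $\|\Xi\bar Q\|_F^2$. It changes by at most $2N^{1/4}$ when one of the $2N$ independent labels changes. The bounded differences inequality gives
$$\mathbb E[\exp(\lambda\operatorname{tr}M)\mid\xi]\le\exp(\lambda\|\Xi\bar Q\|_F^2+\lambda^2N^{3/2}),$$
and the right side is bounded on $\mathcal F$. Thus $\mathbb E_w\mathbb E_0f_w^2\le C$.

**Step 6: conclusion.** Let $\mathcal W=\{w:\mathcal M(\mathcal D_w)<N^{\gamma-1}\}$. For $w\in\mathcal W$, Step 1 provides an estimator $T_w$ with risk below $N^{\gamma-1}$ under $\mathbb P_0$ and under all the alternatives.

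By Chebyshev's inequality, the event $\{T_w>R_0+\Delta/2\}$ has $\mathbb P_0$-probability at most $64N^{-\gamma}$. Its complement has probability at most $64N^{-\gamma}$ under each alternative with $\Delta'\ge\Delta$. By Step 5 and the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal G,\ w\in\mathcal W)\le64N^{-\gamma}+(64\,CN^{-\gamma})^{1/2}.$$
Since $\mathbb P(\mathcal G)\to1$, we obtain $\mathbb P(w\in\mathcal W)\to0$. All the bounds depend only on $\alpha,\kappa,\pi$. ∎

### 4.3. Proof of Lemma 3

We first bound $\mathbf e^\top\Sigma^{-1}\mathbf e$. Let $a=\mathbb EX-x$, with Cameron–Martin norm $|a|$ and associated linear functional $\hat a$. Let $\nu$ be the law of $X-\mathbb EX$ conditioned on the centred ball of radius $h$. It is symmetric.

By the Cameron–Martin formula, the law of $X_1-x$ has density $f=\exp(\hat a)/\nu(\exp\hat a)$ with respect to $\nu$. The same formula and Anderson's inequality [4] give $\nu(\exp(\pm\hat a))\le\exp(|a|^2/2)$. For $u(z)=\theta^\top(1,\Lambda z)$, symmetry gives $\nu(u)=\mathbf e^\top\theta$. Hence
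$$(\mathbf e^\top\theta)^2\le\nu(u^2f)\,\nu(1/f)\le\exp(|a|^2)\,\theta^\top\Sigma\theta .$$
Thus $\mathbf e^\top\Sigma^{-1}\mathbf e\le\exp(|a|^2)$.

Change coordinates so that $\psi_i=(1,Z_i)$ with $Z_i$ isotropic and log-concave. Then $\Sigma=I$, and the transformed $\mathbf e$ has bounded norm.

By [1, Section 3], an $N\times N$ matrix with i.i.d. isotropic log-concave rows has norm at most $C\sqrt N$, except with probability $\exp(-c\sqrt N)$. Padding the $Z_i$ with independent Gaussian coordinates gives $\sum_i\psi_i\psi_i^\top\preceq C_0^2NI$ with the same probability.

Let $S\sim\mathcal B(\pi)$. Except with probability $\exp(-cN)$, we have $|S|\ge(\tau+\pi)N/2$. For a unit vector $\theta$, inequality (5) gives $\mathbb E\exp(-(\theta^\top\psi_1)^2/t^2)\le Ct$. Therefore
$$\mathbb P\Big(\sum_{i\in S}(\theta^\top\psi_i)^2\le4t^2N\,\Big|\,S\Big)\le\exp(4N)\,(Ct)^{|S|}.$$
Take a union bound over a $(t/C_0)$-net of the sphere with at most $(3C_0/t)^{J+1}$ points. The total is at most $C_1^Nt^{(\pi-\tau)N/3}$, which is below $\exp(-N)$ for a small fixed $t$.

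It follows that $\Gamma_S\succeq K_0t^2NI$, except with joint probability $C\exp(-c\sqrt N)$. By Markov's inequality, with probability tending to one over the curves, the conditional probability of failure is at most $1/(2N)$. For such curves, $\Gamma\succeq K_0t^2NI$. Since $A_S\succeq\Gamma/N$ always holds, $v_\pi\le2|\mathbf e|^2/(K_0t^2N)$. ∎

### 4.4. Proof of Proposition 1

Let $W=Y^{-2}$ take the values $\alpha$ and $\alpha/\kappa$ with equal probabilities, and put $g=\mathbb EW$. Then (H2) holds. On these two values, $Y^{-1}=a_0+a_1W$ with $a_0>0$, so $R\equiv a_1+a_0/g$.

Put $k=\sum_iK_i\le N$ and $\Omega=\sum_iK_iW_i\psi_i\psi_i^\top$. The centring gives $\sum_iK_i\psi_i=\Gamma\mathbf e=k\mathbf e$. Hence
$$\widehat R(x)=a_1+a_0k\,\mathbf e^\top\Omega^{-1}\mathbf e .$$
With $\bar\Omega=\mathbb E\Omega=g\Gamma$, we have the identity
$$\mathbb E\Omega^{-1}-\bar\Omega^{-1}=\bar\Omega^{-1}\,\mathbb E\big[(\Omega-\bar\Omega)\Omega^{-1}(\Omega-\bar\Omega)\big]\,\bar\Omega^{-1}.$$
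Moreover, $\Omega^{-1}\succeq(\kappa/\alpha)\Gamma^{-1}$ and $(\Omega-\bar\Omega)\mathbf e=\sum_iK_i(W_i-g)\psi_i$. The bias is therefore at least
$$\frac{a_0\kappa\operatorname{Var}W}{\alpha g^2k}\sum_iK_i^2\psi_i^\top\Gamma^{-1}\psi_i\ \ge\ \frac{a_0\kappa K_0\operatorname{Var}W}{\alpha g^2}\cdot\frac{J+1}{N}.\qquad∎$$
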